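# Compositions of Cliques in Matrix Decomposition: Right-Hand Sides and Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borndörfer, Ferreira, and Martin introduced the composition of cliques inequalities for the problem of bringing a matrix into bordered block diagonal form with $\beta$ blocks of capacity $\kappa$. The right-hand side $\alpha(p,q,\beta,\kappa)$ of such an inequality is the optimum of a nonconvex integer program in $2\beta$ variables, and they left open whether it can be computed in polynomial time. We show that it can, with all four parameters encoded in binary. Four different nonzero block shapes always suffice to attain the optimum. For $p,q,\beta\ge2$ and compositions without additional edges, we also characterize the inequalities that define facets. For two blocks, one can decide in polynomial time whether such an inequality is facet defining for its support.

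**Keywords.** matrix decomposition, vertex separator, polyhedral combinatorics, high-multiplicity optimization, lattice width

**Mathematics Subject Classification (MSC 2020).** 90C10, 90C57, 90C60

## 1 Introduction

Let $A$ be a matrix with row set $V$, and let $G(A^T)$ be the graph on $V$ in which two rows are adjacent if both are nonzero in some column. A *block decomposition* consists of $\beta$ disjoint, possibly empty sets of rows, each of size at most $\kappa$, with no edge between different sets. The *matrix decomposition problem* asks for a block decomposition that covers the largest number of rows. We write $x_i^b=1$ if row $i$ lies in block $b$ and $x_i^b=0$ otherwise. The convex hull of these vectors is $P(A,\beta,\kappa)$.

Borndörfer, Ferreira, and Martin [1998] found several classes of valid inequalities for this polytope. One of them comes from a *composition of cliques* (COQ). This is a set $W\subseteq V$ with two partitions into cliques, $Q_1,\dots,Q_p$ and $P_1,\dots,P_q$, such that $|Q_i\cap P_j|=1$ for all $i,j$. Their Theorem 3.11 (in the numbering of the preprint) establishes the *COQ inequality*

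$$
\sum_{i\in W}\sum_{b=1}^{\beta}x_i^b\ \le\ \alpha(p,q,\beta,\kappa):=\max\Big\{\sum_{b=1}^\beta\min\{\kappa,r_bs_b\}:\ r,s\in\mathbb N^\beta,\ \sum_b r_b=p,\ \sum_b s_b=q\Big\}, \tag{1}
$$

where $0\in\mathbb N$.

That theorem leaves two questions. The first, raised by its authors, is whether $\alpha$ can be evaluated in polynomial time. They use a pseudo-polynomial dynamic program, whose running time is polynomial in the size of an explicitly given matrix but exponential in the encoding length of the four parameters. The second is when (1) defines a facet. They give a sufficient condition for $p=\beta=2$ and $q<\kappa<2q$.

Our main result answers the first question.

**1.1 Theorem (Right-Hand Side)** *For positive integers $p,q,\beta,\kappa$, the number $\alpha(p,q,\beta,\kappa)$ can be computed deterministically in time polynomial in $\log(2pq\beta\kappa)$. The maximum in (1) has a solution with at most four different nonzero pairs $(r_b,s_b)$.*

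The number of blocks is not fixed here, so the program in (1) may have exponentially many variables. The theorem also evaluates the extended COQ inequalities of Borndörfer, Ferreira, and Martin [1998], which have the same right-hand side. We answer the second question for $p,q,\beta\ge2$ and *induced* compositions, in which every edge inside $W$ belongs to some $Q_i$ or $P_j$.

Section 2 reformulates (1), discusses related work, and lists the results that we use. Section 3 characterizes the facets. Section 4 proves Theorem 1.1 and does not depend on Section 3.

## 2 Formulation and Related Problems

A *shape* is a vector $u=(r,s)\in\mathbb N^2$. Its *area* is $\pi(u):=rs$ and its *value* is $f(u):=\min\{\kappa,rs\}$. We also use $\pi$ as a quadratic form on $\mathbb R^2$. A shape is *deficient* if $\pi(u)<\kappa$, *saturated* if $\pi(u)\ge\kappa$, and *overfull* if $\pi(u)>\kappa$.

Put $y:=(p,q)$. A *list* is a sequence of at most $\beta$ shapes whose sum is at most $y$. It is *complete* if it has exactly $\beta$ entries and their sum is $y$. The value of a list is the sum of the values of its entries. Since $f$ is monotone, $\alpha$ is the largest value of a list. Lists of value $\alpha$ are called *optimal*.

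An induced composition is the rook's graph $K_p\,\square\,K_q$, and $pq-\alpha$ is the optimum of the capacitated vertex separator problem on this graph. Polyhedra of related separator problems are studied by Balas and de Souza [2005], Oosten, Rutten, and Spieksma [2007], Ben-Ameur, Mohamed-Sidi, and Neto [2015], and Andres, Di Gregorio, Irmai, Naumann, and Zhao [2026]. Bastubbe and Lübbecke [2020] and Furini, Ljubić, Malaguti, and Paronuzzi [2022] give exact methods for the capacitated problem. We know of no subsequent work that settles either question about (1).

A second connection is to integer programming in fixed dimension. Goemans and Rothvoss [2020] decide in polynomial time whether a vector is a sum of a given number of lattice points from an explicitly described polytope. In our problem, already the convex hull of the saturated shapes has on the order of $\kappa^{1/3}\log\kappa$ vertices, see Alcántara, Blanco, Criado, and Santos [2025] and Balog and Bárány [2026]. Ari and Hildebrand [2026] optimize an arbitrary quadratic function over the lattice points of a polytope of fixed dimension. This does not cover (1), whose dimension grows with $\beta$ and whose objective is only piecewise quadratic, with curved boundaries between the pieces.

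We use the following known results.

- **(T1)** Consider a bounded convex set in the plane given by a fixed number of rational polynomial inequalities of degree at most two. One can decide in polynomial time whether it contains a lattice point, and optimize a linear function over its lattice points (Khachiyan and Porkolab [2000]).
- **(T2)** For rational polyhedra with a given bound on their vertex or facet complexity, linear optimization and separation are polynomially equivalent. In fixed dimension, a separation oracle for such a polyhedron suffices to decide in oracle-polynomial time whether it contains a lattice point (Grötschel, Lovász, and Schrijver [1988], Chapter 6).
- **(T3)** Any rational quadratic function can be maximized over the lattice points of a rational polygon in polynomial time (Del Pia and Weismantel [2014]).
- **(T4)** The *lattice width* of a convex body $B$ is the minimum of $\max_Bh-\min_Bh$ over all nonzero integral linear forms $h$. A planar convex body without lattice points has lattice width less than $3$ (Hurkens [1990]).

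The idea of using small lattice width to reduce a search to a few parallel lines is due to Lenstra [1983].

## 3 Polyhedral Investigations

In this section $p,q,\beta\ge2$ and $W$ is induced. We identify the row in $Q_i\cap P_j$ with the *cell* $(i,j)$. We say that (1) is *facet defining for its support* if it defines a facet for the submatrix with row set $W$.

The decompositions of $W$ that are tight for (1) are obtained as follows. Take an optimal complete list $(u_b)$ with $u_b=(r_b,s_b)$. Partition $\{1,\dots,p\}$ into sets $I_b$ of sizes $r_b$, and $\{1,\dots,q\}$ into sets $J_b$ of sizes $s_b$. Assign any $f(u_b)$ cells of the rectangle $I_b\times J_b$ to block $b$. Every tight decomposition arises in this way, because the coordinate projections of its blocks are disjoint and can be extended to partitions.

**3.1 Theorem (Facets)** *Let $p,q,\beta\ge2$ and let $W$ be an induced composition. Inequality (1) is facet defining for its support if and only if one of the following holds.*

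*(i) Some optimal complete list has an overfull entry, and $\alpha<\kappa\min\{p,q,\beta\}$.*

*(ii) No optimal complete list has an overfull entry, $\beta\ge3$, and each of the following occurs in some optimal complete list: two nonzero entries with different first coordinates, two nonzero entries with different second coordinates, and two entries of different area.*

*It defines a facet of $P(A,\beta,\kappa)$ if and only if, in addition, every row outside $W$ is assigned in some tight decomposition.*

**Proof.** Suppose first that $V=W$. The polytope is full dimensional and $\alpha>0$. Hence (1) defines a facet if and only if the linear span $U$ of the tight decompositions is all of $\mathbb R^p\otimes\mathbb R^q\otimes\mathbb R^\beta$.

For $N\subseteq\{1,2,3\}$, let $U_N$ be the tensor product that has the zero-sum vectors in the positions in $N$ and the constant vectors in the other positions. These eight spaces form an orthogonal decomposition into irreducible, pairwise nonisomorphic representations of the product of the three symmetric groups (see Serre [1977], Sections 2 and 3.2). The space $U$ is invariant under this group. It is therefore the whole space if and only if every $N$ is *met*, by which we mean that $U$ is not orthogonal to $U_N$.

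The empty set is met. The set $\{1\}$ is met if and only if some tight decomposition assigns different numbers of cells in two cliques $Q_i,Q_{i'}$. The same holds for $\{2\}$ and the cliques $P_j$. The set $\{3\}$ is met if and only if some tight decomposition has blocks of different sizes.

If $\{1\}$ is met, so is $\{1,3\}$. Indeed, count the assigned cells of $Q_i$ and of $Q_{i'}$ block by block. This gives two different nonnegative vectors, each with a zero entry, so their difference is not constant. Likewise, if $\{2\}$ is met, so is $\{2,3\}$.

*Case 1: some optimal complete list has an overfull entry $u_b$.* Every clique and every block contains at most $\kappa$ assigned cells. Thus $\alpha\le\kappa\min\{p,q,\beta\}$, and in the case of equality one of $\{1\},\{2\},\{3\}$ is not met.

Assume that the inequality is strict. For distinct cells $c,c'\in I_b\times J_b$, block $b$ can be chosen to contain $c$ and not $c'$. Exchanging the two cells shows that $(e_c-e_{c'})\otimes e_b\in U$. Taking $c,c'$ with one common coordinate shows that $\{1,2\}$ and $\{1,2,3\}$ are met. If $r_b\ge2$, taking different first coordinates shows that $\{1\}$ is met. If $r_b=1$, some $Q_i$ has $\kappa>\alpha/p$ assigned cells, so $\{1\}$ is again met. The set $\{2\}$ is symmetric. Finally, block $b$ has size $\kappa>\alpha/\beta$, so $\{3\}$ is met.

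*Case 2: there is no such entry.* Now every block of a tight decomposition is a full rectangle. If $\beta=2$, then

$$x^1_{(i,j)}-x^2_{(i,j)}=\mathbf 1_{I_1}(i)+\mathbf 1_{J_1}(j)-1,$$

so $\{1,2,3\}$ is not met.

Let $\beta\ge3$. Every nonzero entry of an optimal complete list has positive area. Otherwise we could add it to an entry of positive area and obtain a better list or an overfull entry. For $i\in I_b$, the clique $Q_i$ has $s_b$ assigned cells, and for $j\in J_b$, the clique $P_j$ has $r_b$. The three requirements in (ii) therefore say precisely that $\{2\}$, $\{1\}$, and $\{3\}$ are met.

If they hold, some tight decomposition has cells $(i,j)$ and $(i',j')$ in different blocks $b,b'$. The cells $(i,j')$ and $(i',j)$ are then unassigned. Let $b''$ be a third block. The scalar product of this decomposition with $(e_i-e_{i'})\otimes(e_j-e_{j'})\otimes g$ is $2$ for $g=\mathbf 1$ and $1$ for $g=e_b-e_{b''}$. So $\{1,2\}$ and $\{1,2,3\}$ are met.

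Now let $V$ be arbitrary. If the tight decompositions span the whole space, then their restrictions to $W$ span the smaller space, and no coordinate vanishes on all of them. Conversely, tight decompositions of $W$ extend by zeros. If a tight $x$ has $x_i^b=1$ with $i\notin W$, then $x-e_i^b$ is tight as well. So $e_i^b$ lies in the span, and by permuting the blocks this holds for every $b$. □

**3.2 Corollary** *Let $p,q,\beta\ge2$ and let $W$ be induced.*

*(i) For $\beta=2$, inequality (1) is facet defining for its support if and only if $\alpha<2\kappa$ and there are integers $0\le r\le p$ and $0\le s\le q$ with $rs\ge\kappa+1$ and $(p-r)(q-s)\ge\alpha-\kappa$. This can be decided in time polynomial in $\log(pq\kappa)$.*

*(ii) For $\beta\ge3$, it is facet defining for its support whenever none of $p,q,\beta$ divides $\alpha$.*

**Proof.** The criterion in (i) restates Theorem 3.1 (i). Its constraints define a convex set, so Theorem 1.1 and (T1) apply. In (ii) we have $\alpha\ne\kappa\min\{p,q,\beta\}$, which settles the case with an overfull entry. In the other case, failure of one of the three requirements would make $\alpha$ a multiple of $q$, $p$, or $\beta$, respectively. □

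For example, let $p=q=3$ and $\kappa=4$. Then $\alpha=5$ for both $\beta=2$ and $\beta=3$. The inequality is facet defining for its support with three blocks, but not with two.

## 4 A Polynomial Algorithm

We assume $pq>\kappa$, since otherwise $\alpha=pq$. We first show that, apart from at most one entry, an optimal list solves a linear program. The exceptional entry is what makes the problem nonconvex. To deal with it, we confine the other entries to a few lattice lines and then to a polynomial set of candidates.

### 4.1 Large Shapes

Call a shape *large* if it belongs to

$$K:=\{(r,s)\in\mathbb N^2:(r+1)(s+1)\ge\kappa+1\},$$

and *small* if it has positive area and is not large. The set $K$ consists of the lattice points of a convex set and contains all saturated shapes. For real $k\ge0$ and $z\in\mathbb R^2$, define

$$
F(k,z):=\max\Big\{\sum_{u\in K}\lambda_uf(u):\ \sum_u\lambda_u=k,\ \sum_u\lambda_uu\le z,\ \lambda\ge0\Big\},
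$$

where $\lambda$ has finite support and an empty maximum is $-\infty$. This function is concave in $(k,z)$.

Truncating the coordinates of a shape at $\kappa$ preserves both its value and its membership in $K$. With $K_0:=K\cap[0,\kappa]^2$ we therefore have

$$
\Gamma:=\operatorname{conv}\{(u,\gamma):u\in K,\ \gamma\le f(u)\}=\operatorname{conv}\{(u,f(u)):u\in K_0\}+\operatorname{cone}\{e_1,e_2,-e_3\}.
$$

For $k>0$, it follows that $F(k,z)=\max\{\gamma:(z,\gamma)\in k\Gamma\}$.

**4.1 Lemma (Three Shapes)** *Let $k\ge1$ be an integer and $z\in\mathbb N^2$ with $F(k,z)>-\infty$. There are $k$ large shapes with sum $z$ and total value $F(k,z)$, of which at most three are different. If three are different, they span a triangle of area $1/2$.*

**Proof.** For each $u=(r,s)\in K$ there is an affine function $\ell_u\ge f$ on $K$ with $\ell_u(u)=f(u)$. If $u$ is saturated, take the constant $\kappa$. Otherwise take

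$$\ell_u(u+d):=rs+sd_1+rd_2=\pi(u+d)-d_1d_2.$$

The required inequality is clear if $d_1d_2\le0$. For $d\ge(1,1)$ we have $\ell_u(u+d)\ge rs+r+s\ge\kappa$. For $d\le-(1,1)$ the point $u+d$ is not in $K$. It follows that $F(1,u)=f(u)$ on $K$.

Choose a nonvertical supporting plane $\gamma=\ell(u)$ of $\Gamma$ at $(z,F(k,z))/k$. This point is a convex combination of points $(u,f(u))$, $u\in K$, on the plane. Let $\Pi$ be the convex hull of these $u$. Every lattice point $u'\in\Pi$ is large and satisfies $\ell(u')\le F(1,u')=f(u')\le\ell(u')$.

Triangulate $\Pi$ using all its lattice points. In dimension at most two, such a triangulation is unimodular. The barycentric coordinates of $z/k$ in a simplex containing it are thus multiples of $1/k$. Multiplied by $k$, they give the required multiplicities. □

**4.2 Lemma (Evaluation)** *Separation over $\Gamma$ takes polynomial time. So does the evaluation of $F$ at rational arguments.*

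**Proof.** By (T2) it suffices to optimize over $\Gamma$. An objective that is bounded above is nonpositive on $e_1,e_2,-e_3$. If its third coefficient is zero, use (T1). Otherwise we must maximize $\psi(r,s):=f(r,s)-\lambda_1r-\lambda_2s$ over $K_0$, for rational $\lambda_1,\lambda_2\ge0$.

The condition $\psi\ge\gamma$ reads

$$\kappa-\lambda_1r-\lambda_2s\ge\gamma,\qquad (r-\lambda_2)(s-\lambda_1)\ge\gamma+\lambda_1\lambda_2.$$

It defines a convex set in the quadrant where both factors are nonnegative, and also in the quadrant where both are nonpositive. We maximize over these two quadrants by (T1) and binary search.

Suppose that a maximizer has $s\le\lambda_1$. We can lower $r$ to its least admissible value $r(s)=\lfloor\kappa/(s+1)\rfloor$ without decreasing $\psi$. If $r(s)\le\lambda_2$, we are in one of the two quadrants. Otherwise

$$\psi(r(s),s)=-(r(s)-\lambda_2)(\lambda_1-s)-\lambda_1\lambda_2.$$

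This expression is nondecreasing in $s$ as long as both factors are nonnegative. Only the largest such $s\le\kappa$ needs to be tested, and it is found by binary search. The case $r\le\lambda_2$ is symmetric. □

By concavity and binary search we can now find an integer $k^*\in[0,\beta]$ that maximizes $F(k,y)$ among these integers. Put $\alpha_0:=F(k^*,y)$. Lemma 4.1 gives $\alpha_0\le\alpha$, and also

$$
f(u_0)+F(k,y-u_0)\le\alpha\qquad\text{for all }u_0\in\mathbb N^2\text{ and integers }1\le k<\beta. \tag{2}
$$

### 4.2 The Small Shape

**4.3 Lemma (Structure)** *Suppose that $\alpha>\alpha_0$. There is an optimal list with sum $y$ that consists of one small shape $u_0=(r_0,s_0)$ and $k\ge1$ large shapes as in Lemma 4.1. Moreover, $k\in\{k^*-1,k^*\}$, and every large entry $u=(r,s)$ satisfies*

$$
u\ge u_0,\qquad -\min\{r_0,s_0\}\le\pi(u)-\kappa<\min\{r,s\}. \tag{3}
$$

**Proof.** Since $\alpha>\alpha_0$, every optimal list has a small entry $u_0$. Delete the zero entries. The shape $u_0$ can absorb $(1,0)$, $(0,1)$, or $(1,1)$ without becoming overfull. Hence the list has sum $y$ and all its entries have positive area. As $pq>\kappa$, there is another entry $u=(r,s)$.

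Moving $(1,0)$ from $u$ to $u_0$ gains $s_0$. It loses at most $s$, and it loses nothing if $\pi(u)\ge\kappa+s$. Together with the symmetric move, this proves $u\ge u_0$ and the upper bound in (3). If $u$ were small, we would get $u=u_0$, and moving $(1,1)$ would gain $2$. So all entries other than $u_0$ are large.

Choose an optimal list with $r_0+s_0$ minimal, and replace its large entries by those from Lemma 4.1. Suppose that $\kappa-\pi(u)>s_0$ for a large entry $u$. Moving $(1,0)$ from $u_0$ to $u$ loses $s_0$ and gains at least $s_0$. This gives an optimal list with a smaller small entry or with none, a contradiction. By symmetry, (3) follows.

Finally, $\bar u:=(\lfloor\kappa/s_0\rfloor,s_0)$ is large. For $\xi:=r_0/\lfloor\kappa/s_0\rfloor\in(0,1)$ we have $\xi\bar u\le u_0$ and $\xi f(\bar u)=f(u_0)$. Hence $F(k+\xi,y)\ge\alpha>\alpha_0$. Since $k+1\le\beta$, concavity implies $k^*\in\{k,k+1\}$. □

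Lemmas 4.1 and 4.3 prove the statement on four shapes in Theorem 1.1.

Put $R:=10^4$. Given $k$, two kinds of lists from Lemma 4.3 are easy to handle.

*A short side.* Suppose that $\min\{r_0,s_0\}\le R$. With one coordinate of $u_0$ fixed, the left side of (2) is concave in the other. So $2R$ binary searches yield $\alpha$.

*No deficient large entry.* For an integer $0\le\gamma\le\kappa$, let $\Pi_\gamma$ be the convex hull of the shapes $u\le y$ with $\pi(u)\ge\gamma$. By (T1), (T2), and Lemma 4.2, we can separate over the polygon

$$\{u\in\Pi_\gamma:(y-u,k\kappa)\in k\Gamma\}$$

and decide whether it contains a lattice point. Binary search finds the largest $\gamma$ for which it does, if there is one. Then $k\kappa+\gamma\le\alpha$ by (2), with equality if all large entries are saturated.

We call a list from Lemma 4.3 *critical* if $r_0,s_0>R$ and some large entry is deficient. Only these lists remain.

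### 4.3 Reduction to Lattice Lines

Put $Z:=2\sqrt{pq\kappa}$. For $u=(r,s)\in\mathbb R^2$, introduce the coordinates

$$\rho_u:=\frac{qr+ps}{Z},\qquad \tau_u:=\frac{qr-ps}{Z}.$$

Then $\pi(u)/\kappa=\rho_u^2-\tau_u^2$, and $u\ge0$ is equivalent to $|\tau_u|\le\rho_u$. The index $0$ refers to $u_0$.

Fix a critical list. The $\tau$-coordinates of its entries sum to zero. With maxima taken over its large entries, define

$$
X:=\max|\tau_u|,\qquad E:=\max\Big|\frac{\pi(u)}\kappa-1\Big|,\qquad D:=1-\frac{\pi(u_0)}\kappa,\qquad \Theta:=E+\frac{X^2}{D}.
$$

Let $B$ be the parallelogram $\{|\tau|\le X,\ |\rho-1|\le\Theta\}$. Note that $X^2\le D\Theta\le\Theta$.

**4.4 Lemma (Estimates)** *Every entry of a critical list has $|\tau|\le\rho/10$. Every large entry $u$ lies in $B$ and satisfies*

$$
0.99\le\rho_u\le1.01,\qquad |\tau_u-\tau_0|\le\rho_u-\rho_0,\qquad D/5\le\rho_u-\rho_0\le3D. \tag{4}
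$$

*Moreover, $X\le0.101$ and $\Theta\le37D$.*

**Proof.** Suppose that $r_0/s_0>1.1\,r/s$ for a large entry $(r,s)$. Put

$$d_2:=\lceil s_0/100\rceil,\qquad \eta:=d_2/s_0\in[0.01,0.02],\qquad d_1:=\lceil rd_2/(s-d_2)\rceil.$$

Then $(r+d_1)(s-d_2)\ge rs$. From $s\ge s_0$ we get $d_1/r_0\le\eta/(1.1\cdot0.98)+1/R\le0.94\eta$. Therefore

$$(r_0-d_1)(s_0+d_2)\ge(1-0.94\eta)(1+\eta)r_0s_0>r_0s_0,$$

which contradicts optimality. By symmetry, the ratios $r/s$ of any two entries differ by a factor of at most $1.21$. The ratio $p/q$ lies between the least and the greatest of them. Hence $|\tau|/\rho\le0.21/2.21<1/10$.

For a large entry, (3) gives $|\pi(u)-\kappa|\le\pi(u)/R$. This proves the first estimate in (4) and the bound on $X$. The second estimate expresses $u\ge u_0$. Also $|\rho_u-1|\le|\rho_u^2-1|\le E+X^2$, so $u\in B$.

Since $u_0$ is small, $\kappa D>r_0+s_0$ and $\sqrt{\pi(u_0)}\le\sqrt\kappa-1$. The latter gives $\kappa D\ge2\sqrt\kappa-1\ge\min\{r,s\}$. By (3),

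$$-D/2\le\pi(u)/\kappa-1\le D.$$

Thus $E\le D$, and $(\rho_u^2-\rho_0^2)-(\tau_u^2-\tau_0^2)$ lies in $[D/2,2D]$. The estimates already proved give $|\tau_u^2-\tau_0^2|\le(\rho_u^2-\rho_0^2)/10$ and $0.99\le\rho_u+\rho_0\le2.02$. The third estimate in (4) follows.

All $\tau$-coordinates are within $3D$ of $\tau_0$ and sum to zero. Hence $X\le6D$ and $\Theta\le37D$. □

The next lemma says that the lattice cannot be fine in comparison with $B$, because a fine lattice would contain an improving exchange.

**4.5 Lemma (Flatness)** *There is an absolute constant $\varepsilon>0$ such that, for every critical list with $X>0$, the lattice width of $B$ is at most $3/\varepsilon$.*

**Proof.** We take $\varepsilon$ sufficiently small. All constants below, including those in $O(\cdot)$, are absolute and independent of $\varepsilon$. Suppose that the width exceeds $3/\varepsilon$. By (T4), every translate of

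$$B_\varepsilon:=\{|\tau|\le\varepsilon X,\ |\rho|\le\varepsilon\Theta\}$$

contains a lattice point.

Call $d\in\mathbb R^2$ a *lift* if $100\varepsilon\Theta\le\rho_d\le102\varepsilon\Theta$ and $|\tau_d|\le2\varepsilon X$. There are integral lifts with $\tau_d\ge0$ and with $\tau_d\le0$. Call a point $u$ *central* if $|\tau_u|\le2X$ and $0.9\le\rho_u\le1.1$. For a central point $u$ and a lift $d$, both $u\pm d$ are nonnegative, and

$$
0<\pm\big(\pi(u\pm d)-\pi(u)\big)/\kappa<300\varepsilon\Theta. \tag{5}
$$

Indeed, the main term $2\rho_u\rho_d$ lies between $180\varepsilon\Theta$ and $225\varepsilon\Theta$. The remaining terms have absolute value at most $10\varepsilon\Theta$ in total.

*Step 1: an optimal list cannot contain both a central deficient entry and a central entry with $\pi/\kappa\ge1+300\varepsilon\Theta$.* By (5), moving an integral lift from the second entry to the first would increase the value.

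*Step 2: every large entry $v$ has $\pi(v)/\kappa>1-300\varepsilon\Theta$.* Otherwise (3) gives

$$300\varepsilon\Theta\le\min\{r_0,s_0\}/\kappa\le\rho_0^2/R.$$

Choose an integral lift $d$ with $\tau_d(\tau_v-\tau_0)\le0$. The last display implies $\rho_d,|\tau_d|\le\rho_0/100$, so $u_0-d$ is a shape. Move $d$ from $u_0$ to $v$. By (5), $v+d$ is deficient and has larger value than $v$. If $u_0-d$ is saturated, both entries gain. If it is not, the total gain divided by $\kappa$ is

$$
2\rho_d(\rho_v-\rho_0)+2\rho_d^2-2\tau_d(\tau_v-\tau_0)-2\tau_d^2\ \ge\ 40\varepsilon\Theta D-8\varepsilon^2X^2>0.
$$

Both cases contradict optimality.

Steps 1 and 2 show that

$$
E\le300\varepsilon\Theta,\qquad\text{and hence}\qquad D\Theta\le2X^2. \tag{6}
$$

*Step 3: for every large entry $u$ and $\theta:=\rho_0/\rho_u$, the number $\zeta:=\tau_0-\theta\tau_u$ satisfies $|\zeta|\le X/10$.* Suppose not. Let $u^*$ be the nonnegative real point with

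$$\pi(u^*)=f(u),\qquad \tau_{u^*}=\tau_u+\operatorname{sgn}(\zeta)X/100.$$

It is central. Choose a lattice point $u+d$ such that $u^*-(u+d)$ is a lift with $|\tau|\le\varepsilon X$. By (5) and (6), $u+d$ is a shape and

$$l:=\big(\pi(u)-\pi(u+d)\big)/\kappa\in(0,600\varepsilon\Theta].$$

In particular $l<D$. Replacing $u$ by $u+d$ loses at most $\kappa l$. Expanding the quadratic form, and using $0\le1-\theta\le4D$, we obtain

$$
\begin{aligned}
\frac{\pi(u_0-d)-\pi(u_0)}\kappa&=\theta l+2\zeta\tau_d+(1+\theta)(\rho_d^2-\tau_d^2)\\
&\ge l-4Dl+2|\tau_d|(|\zeta|-|\tau_d|)\\
&\ge l-4800\varepsilon X^2+X^2/1000\ >\ l.
\end{aligned}
$$

The two coordinates of $u_0-d$ thus have the same sign. They cannot both be negative, since then $d>0$ and $l<0$. So $u_0-d$ is a shape. As $l<D$, its value exceeds $f(u_0)$ by more than $\kappa l$, a contradiction.

*Step 4: the final exchange.* By symmetry, assume that $\tau_u=X$ for some large entry $u$. Step 3 gives $\tau_0\ge\theta X-X/10$, where $\theta=\rho_0/\rho_u$. Since the $\tau$-coordinates sum to zero, some large entry $u'$ has $\tau_{u'}<0$. Step 3 for $u'$ gives $\tau_0\le X/10$. Consequently $\theta\le1/5$, $D\ge0.9$, and, by (6), $\Theta\le3X^2$.

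Now $|\tau_u-\tau_{u'}|\ge X$, whereas $|\rho_u-\rho_{u'}|\le2E+X^2\le X/4$. The midpoint $c:=(u+u')/2$ therefore satisfies

$$
\frac{\pi(c)}\kappa=\frac{\pi(u)+\pi(u')}{2\kappa}-\frac{\pi(u-u')}{4\kappa}\ge1-E+\frac{15}{64}X^2\ge1+\frac{X^2}5.
$$

Choose a lattice point $c'\in c+B_\varepsilon$ and put $c'':=u+u'-c'$. Both are central shapes with

$$\pi/\kappa\ge1+X^2/5-O(\varepsilon X^2)>1+300\varepsilon\Theta.$$

Replace $u,u'$ by $c',c''$. If $u$ or $u'$ was deficient, the value increases. Otherwise we obtain an optimal list that still has a deficient large entry, contrary to Step 1. □

Fix an integer $\omega\ge12/\varepsilon$, and put $L:=10\omega$ and $M:=300\omega^2$. These are absolute constants.

A *strip* consists of a primitive vector $w=(w_1,-w_2)$ with $w_1,w_2\ge1$ and a set $H$ of at most $\omega+1$ consecutive positive integers. We write $\nu:=w_1w_2$ and call $h_u:=w_2r+w_1s$ the *height* of $u=(r,s)$. A critical list *fits* the strip if all its large entries satisfy

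$$
h_u\in H,\qquad h_u-h_0\ge100\nu^2. \tag{7}
$$

**4.6 Lemma (Strips)** *In polynomial time one can compute a set $S_1$ of lattice points and a family of strips such that every critical list either has all its large entries in $S_1$ or fits one of the strips.*

**Proof.** Consider first a lattice line with primitive direction $w\ge0$. The area of the shapes on it is nondecreasing in this direction. By (3), a large entry on the line is either its first saturated shape or the preceding lattice point. These two points can be computed. We put them into $S_1$ for the line through $0$ and $y$, which settles the case $X=0$.

If $X>0$, then $ZX\ge1$ and $Z\Theta\ge Z/\kappa\ge2$. Choose $i,j\in\mathbb N$ with $ZX\le2^i<2ZX$ and $2Z\Theta\le2^j<4Z\Theta$. The parallelogram

$$
B_{ij}:=\{(r,s):|qr-ps|\le2^i,\ |qr+ps-\lfloor Z\rfloor|\le2^j\}
$$

contains $B$ and is contained in a translate of $4B$. Its lattice width is thus at most $\omega$.

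The algorithm tries all $i,j$ with $2^i,2^j\le148Z$. For each pair it computes a primitive form $h$ that attains the lattice width of $B_{ij}$, by integer linear programming in fixed dimension (Lenstra [1983]). It discards the pair if the width exceeds $\omega$. Otherwise the lattice points of $B_{ij}$ lie on at most $\omega+1$ consecutive lines with a common primitive direction $w$. There are three cases.

- If $w\ge0$ or $-w\ge0$, add the two points described above to $S_1$ for each line.
- Otherwise, if no line contains more than $M$ lattice points of $B_{ij}$, add all these points to $S_1$.
- Otherwise, choose signs so that $w=(w_1,-w_2)$ and $h=w_2r+w_1s$ with $w_1,w_2\ge1$, and output the strip formed by the lines of positive height.

It remains to prove the inequality in (7) in the last case, for the pair $i,j$ that belongs to the list. We have $M\tau_w\le4X$. Direct calculation gives

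$$h_u=2\kappa(\tau_w\rho_u-\rho_w\tau_u),\qquad \nu=\kappa(\tau_w^2-\rho_w^2),\qquad \tau_w>|\rho_w|.$$

The width of $B$ with respect to $h$ is at most $\omega$, so $4\kappa\tau_w\Theta\le\omega$. Therefore $D\ge X^2/\Theta\ge M^2\kappa\tau_w^3/(4\omega)$. By (4),

$$
h_u-h_0\ge2\kappa(\tau_w-|\rho_w|)\frac D5\ge\frac{\nu D}{5\tau_w}\ge\frac{M^2\nu\kappa\tau_w^2}{20\omega}\ge100\nu^2.\qquad\square
$$

### 4.4 Reduction to Lattice Points

A strip may still contain exponentially many relevant shapes. We say that a set $S$ of lattice points *covers* a critical list if it contains all deficient large entries, and every saturated entry is a convex combination of saturated shapes in $S$.

**4.7 Lemma (Candidates)** *Given a strip and $k$, one can compute in polynomial time a set of $O(1)$ lattice points that covers every critical list that has $k$ large entries and fits the strip.*

**Proof.** Along the lines of the strip we use the coordinate $t_u:=(w_2r-w_1s)/(2\nu)$. Adding $w$ increases $t$ by one and preserves $h$. We have

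$$
\pi(u)=\frac{h_u^2}{4\nu}-\nu t_u^2,\qquad u\ge0\iff|t_u|\le\frac{h_u}{2\nu}.
$$

Put $T(h):=\sqrt{\max\{0,\ h^2/(4\nu^2)-\kappa/\nu\}}$. If a line of positive height $h$ meets the hyperbola $\pi=\kappa$, it does so at $t=\pm T(h)$.

Let $S_0$ consist of the lattice points $u$ with $h_u\in H$ and $\big||t_u|-T(h)\big|\le M$ for some $h\in H$. This set has size $O(1)$. It contains the first and the last saturated shape on each line, and so takes care of all saturated entries.

Suppose that the list has a deficient large entry $v\notin S_0$. We will compute $O(1)$ numbers, one of which is within $O(1)$ of $t_v$. Adding the corresponding lattice points on all lines of the strip then proves the lemma. We assume $t_v\ge0$, and run the construction a second time with the two coordinates interchanged.

Write $T:=T(h_v)$. Then $t_v>T+M$, and (3) gives

$$r_0,s_0\ge\kappa-\pi(v)\ge\nu(t_v^2-T^2)\ge\nu M^2.$$

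Two facts justify the exchanges below.

- **(N)** If $d$ is integral with $|h_d|\le\omega$ and $|t_d|\le4$, then adding $d$ to any entry gives a shape. Indeed, the coordinates of $d$ have absolute value at most $\omega+4\nu\le\nu M^2$, and every entry is at least $u_0$.
- **(U)** A point with $0\le h\le h_v$ and $t\ge T$ has $\pi\le\kappa$.

*Step 1: the other entries.* Let $u$ be another entry, possibly $u_0$. Replacing $v$ by $v-w$ gains $\nu(2t_v-1)>0$. Replacing $u$ by $u+w$ loses at most $\max\{0,\nu(2t_u+1)\}$, and it loses nothing if $u+w$ is saturated. Hence $t_u\ge t_v-1$, and $u+w$ is deficient.

Call $u$ a *corner* if $t_u>t_v+1$. In that case $u-w$ is overfull, since otherwise passing to $u-w$ and $v+w$ would gain $2\nu(t_u-t_v-1)>0$. Thus a corner satisfies $|t_u-T(h_u)|<1$ and lies in $S_0$. By (U) it has $h_u>h_v$. In particular, $u_0$ is not a corner.

Every entry that is not a corner has $|t_u-t_v|\le1$. If such an entry is large, it is deficient. For otherwise $t_u\le T(h_u)\le t_u+1$, which would put $v$ into $S_0$.

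All large entries that are not corners have the same height. Suppose that $u,u'$ are two of them with $h_u<h_{u'}$, and move $d:=u'-u$ from $u_0$ to $u$. By (N), (U), and (7), the gain is

$$
\frac{h_d(h_u-h_0+h_d)}{2\nu}-2\nu t_d(t_u-t_0+t_d)\ge50\nu-16\nu>0.
$$

*Step 2: no corner, or two different corners.* Without corners, $t_v$ is within $1$ of $t_y/(k+1)$.

If two different shapes $a,a'$ are corners, Lemma 4.3 gives $\det(a'-a,v-a)=\pm1$. If $h_a\ne h_{a'}$, this leaves two possibilities for $v$ once $a,a'\in S_0$ and $h_v\in H$ are chosen. Otherwise we may assume $a'=a+w$. The exchanges $(a,v)\to(a',v-w)$ and $(a',v)\to(a,v+w)$ then give

$$\nu(2t_v-1)\le f(a)-f(a')\le\nu(2t_v+1),$$

which confines $t_v$ to a known interval of length one.

*Step 3: a one-parameter family of lists.* We are left with the case in which corners exist and are all copies of one shape $a$. We try all $a\in S_0$ and $h_v\in H$. Let $m\ge2$ be the number of entries that are not corners, including $u_0$. This number is unknown. Put

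$$\delta:=h_a-h_v\in[1,\omega],\qquad C:=(k+1)t_a-t_y,\qquad \mu:=C/m.$$

The mean $t$-coordinate of these $m$ entries is $t_a-\mu$, which is within $1$ of $t_v$. Since $T(h_a)>t_a-1>t_v$ and $v\notin S_0$, we have $T(h_a)>t_v+M$. Consequently $\mu\ge M-2\ge200\omega^2$. Only choices with $\delta>0$ and $C>0$ need to be considered.

For real $n>0$, define

$$
\begin{aligned}
\bar t(n)&:=t_a-C/n,\\
\bar h(n)&:=h_y-(k+1-n)h_a-(n-1)h_v,\\
\varphi(n)&:=(k+1-n)f(a)+\frac{(n-1)h_v^2+\bar h(n)^2}{4\nu}-\nu n\,\bar t(n)^2.
\end{aligned}
$$

Then

$$
\varphi''(n)=\frac{\delta^2}{2\nu}-\frac{2\nu C^2}{n^3},\qquad \varphi'''(n)=\frac{6\nu C^2}{n^4}. \tag{8}
$$

Call $n$ *admissible* if

$$
2\le n\le k+1,\qquad T+2\le\bar t(n)\le\frac{\bar h(n)}{2\nu}-2,\qquad \bar h(n)\le h_v. \tag{9}
$$

For an admissible integer $n$, take $k+1-n$ copies of $a$, any $n-1$ lattice points of height $h_v$, and a last vector that makes the sum equal to $y$. The last vector has height $\bar h(n)$. The $t$-coordinates $t_1,\dots,t_n$ of the latter $n$ vectors have mean $\bar t(n)$. If they are all within $2$ of this mean, then by (9) and (U) these vectors are shapes and are not overfull. We obtain a list of value

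$$
\varphi(n)-\nu\sum_{i=1}^n\big(t_i-\bar t(n)\big)^2. \tag{10}
$$

Our optimal list is of this form with $n=m$. The number $m$ is admissible, because $\bar t(m)\ge t_v-1\ge T+2$, because $\bar t(m)+2\le t_0+4\le h_0/(2\nu)$ by (N), and because $\bar h(m)=h_0<h_v$. In particular, $\alpha\le\varphi(m)$.

Define the *breakpoints* to be $0$, the positive zeros of $\varphi'$, and the positive $n$ at which an inequality in (9) holds with equality. They are roots of $O(1)$ nonzero polynomials of degree at most three over $\mathbb Q(T)$. Thus there are $O(1)$ of them. They and their images under $\bar t$ can be approximated to within $1$ in polynomial time, without knowledge of $m$.

*Step 4: some breakpoint is within $4L\Delta$ of $m$, where $\Delta:=\max\{1,m/\mu\}$.* Suppose not. Since $0$ is a breakpoint,

$$J:=[m-2L\Delta,\ m+2L\Delta]\subseteq[m/2,\ 3m/2].$$

All points of $J$ are admissible, and $\varphi$ is strictly monotone on $J$. Let $\sigma\in\{-1,1\}$ be its direction of increase, and put

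$$g:=\varphi(m+\sigma L\Delta)-\varphi(m).$$

On the interval $J'$ between $m+\sigma L\Delta$ and $m+2\sigma L\Delta$ we have $\varphi\ge\alpha+g$.

Divide the interval between $m$ and $m+\sigma L\Delta$ into two or into three equal parts. By monotonicity, the resulting second and third differences of $\varphi$ have absolute value at most $g$ and $2g$, respectively. The mean value theorem for differences gives

$$
g\ge\Big(\frac{L\Delta}2\Big)^2\min_J|\varphi''|,\qquad g\ge\frac12\Big(\frac{L\Delta}3\Big)^3\min_J\varphi'''. \tag{11}
$$

To reach a contradiction, we find an integer $n\in J'$ and a list for which the term subtracted in (10) is less than $g$.

*Case A: $m\le\mu^2/(2\omega^2)$.* Here $\delta^2/(2\nu)\le\nu\mu^2/(4m)$. By (8), throughout $J$,

$$|\varphi''|\ge\Big(\frac{16}{27}-\frac14\Big)\frac{\nu\mu^2}m\ge\frac{\nu\mu^2}{3m}.$$

With $\Delta\ge m/\mu$, inequality (11) gives $g\ge L^2\nu m/12>3\nu m/2$.

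Take any integer $n\in J'$. Choose each of the $n-1$ points of height $h_v$ among two consecutive lattice points whose $t$-coordinates enclose $\bar t(n)$. We can arrange that their $t$-coordinates sum to within $1$ of $(n-1)\bar t(n)$. Then $|t_i-\bar t(n)|\le1$ for all $n$ vectors. The subtracted term is at most $\nu n\le3\nu m/2<g$.

*Case B: $m>\mu^2/(2\omega^2)$.* Here $m\ge100\mu$ and $\Delta=m/\mu$. By (8), $\varphi'''\ge\nu\mu^2/m^2$ on $J$. So (11) gives

$$g\ge\frac{L^3\nu m}{54\mu}>\frac{L^3\nu\mu}{108\omega^2}>7\nu\mu.$$

On $J$, the derivative of $\bar t$ lies between $4\mu/(9m)$ and $4\mu/m$. Hence $\bar t$ varies by at least $4L/9>1$ on $J'$. There are thus a real $n'\in J'$ and a lattice point $u^*$ of height $h_v$ whose coordinate $t^*$ equals $\bar t(n')$. Choose an integer $n\in J'$ with $|n-n'|\le1$. The number $e:=n(\bar t(n)-t^*)$ satisfies $|e|\le6\mu\le n-1$.

Take $n-1$ copies of $u^*$ and add $\operatorname{sgn}(e)w$ to $\lfloor|e|\rfloor$ of them. The $t$-coordinate of the last vector is then also within $1$ of $t^*$. All $t_i$ are therefore within $2$ of their mean, and

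$$\nu\sum_i\big(t_i-\bar t(n)\big)^2\le\nu\sum_i(t_i-t^*)^2\le\nu(6\mu+1)<g.$$

In both cases we have found a list of value greater than $\alpha$. This proves the claim of Step 4.

*Step 5: locating $v$.* Let $n^*$ be a breakpoint with $|n^*-m|\le4L\Delta$, and recall that $|t_v-\bar t(m)|\le1$. If $\Delta=1$, then $m$ is one of the $O(1)$ positive integers within $4L$ of a breakpoint. Otherwise $|n^*-m|\le4Lm/\mu\le m/2$, and

$$|\bar t(n^*)-\bar t(m)|=\frac{\mu\,|n^*-m|}{n^*}\le8L.$$

So $t_v$ is within $8L+1$ of the value of $\bar t$ at a positive breakpoint or at one of these integers. □

### 4.5 Assembling the Algorithm

**Proof of Theorem 1.1.** The statement on four shapes was proved in Section 4.2. For the algorithm, first compute $k^*$ and $\alpha_0$. Then do the following for each $k\in\{k^*-1,k^*\}$ with $1\le k<\beta$.

1. Run the two procedures at the end of Section 4.2.
2. Form the union of $S_1$ and of the sets from Lemma 4.7 for all strips from Lemma 4.6. Let $S$ be its intersection with $K$.
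3. Consider each deficient $v\in S$ and each nonempty affinely independent $S'\subseteq S$. Let $\ell$ be an affine function that agrees with $f$ on $S'$. Use (T3) to solve

$$
\max\Big\{\pi(u)+k\,\ell\Big(\frac{y-u}k\Big):\ u\in\mathbb Z^2,\ 0\le u\le v,\ y-u\in k\operatorname{conv}S'\Big\}. \tag{12}
$$

Return the largest value found, including $\alpha_0$.

The set $S$ has polynomial size and $|S'|\le3$, so the running time is polynomial.

No value found exceeds $\alpha$. We have already seen this for $\alpha_0$ and for the first step. In (12), the constraint $u\le v$ ensures $\pi(u)=f(u)$, and the second summand is at most $F(k,y-u)$. So (2) applies.

It remains to show that $\alpha$ is found. If $\alpha>\alpha_0$, take a list from Lemma 4.3. If it is not critical, the first step finds $\alpha$. If it is critical, $S$ covers it. The linear program

$$
\max\Big\{\sum_{u\in S}\lambda_uf(u):\ \sum_u\lambda_u=k,\ \sum_u\lambda_uu=y-u_0,\ \lambda\ge0\Big\}
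$$

then has value at least $\alpha-f(u_0)$. The support $S'$ of an optimal basic solution is affinely independent. The list has a deficient large entry $v\in S$, and $u_0\le v$ by (3). For these $S'$ and $v$, the point $u_0$ is feasible for (12) and has objective value at least $\alpha$. □

## Summary and Conclusions

The right-hand side of the composition of cliques inequality can be computed in time polynomial in the encoding length of its four parameters, and it is attained with at most four different nonzero block shapes. For induced compositions with $p,q,\beta\ge2$, the optimal lists determine exactly when the inequality is facet defining for its support.

The algorithm settles the complexity question, but its constants are large and we make no claim about its practical speed. We have shown that the criterion for the support can be tested in polynomial time only for two blocks. Such a test for arbitrary $\beta$ remains open, as does a facet characterization for compositions with additional edges or missing cells.
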